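\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{Guarantees for Classical Shadows from Quarter Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Kueng showed that order $\log(M)$ random Clifford measurements predict $M$ linear features of bounded Hilbert--Schmidt norm, whatever the number of qubits. The usual proofs rest on the 3-design property of stabilizer states, or on the statistics of commuting pairs of Pauli operators. We give a short proof that needs neither. The relevant averages are trigonometric polynomials of degree at most three in the angle of a Pauli rotation. A quarter turn leaves them unchanged, so they are constant. Setting their derivative to zero gives one recursion, which yields both the mean and the variance. The argument is self-contained and recovers the full guarantee for the original protocol, including its constant.
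\end{abstract}

\section{Introduction and Main Results}

\subsection{Motivation}

An experimenter with copies of an unknown $n$-qubit state $\rho$ often wants only a list of expectation values $\tr(O_1\rho),\ldots,\tr(O_M\rho)$. The \emph{classical shadows} of Huang and Kueng \cite{HK}, developed further with Preskill \cite{HKP}, supply such a list from measurements chosen without knowledge of the observables.

The difficulty in analyzing this protocol lies in a single variance bound. In \cite{HK}, that bound is imported from two sources. The 3-design theorem \cite{KG,Webb,Zhu} replaces stabilizer states by Haar-random states, and representation theory evaluates the resulting integrals. Later treatments work in the Pauli basis and rely on the way Clifford circuits permute commuting pairs of Pauli operators \cite{Bertoni,CK}.

Here we derive the bound from one elementary property of the Clifford group: it contains the rotation by $\pi/2$ about every Pauli axis.

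\subsection{The procedure}

The protocol is that of \cite{HK}. Throughout, $D=2^n$ and logarithms are natural.

\paragraph{Data acquisition phase:}
For each of $N$ copies of $\rho$, draw an independent, uniformly random Clifford unitary $U$ and measure $U\rho U^\dagger$ in the computational basis. If the outcome is $\hat b$, record
\[
\hat\sigma=U^\dagger|\hat b\rangle\langle\hat b|U .
\]
The $N$ records form the classical shadow.

\paragraph{Prediction phase:}
Given a Hermitian matrix $O$, turn each record into the number
\begin{equation}\label{eq:single}
\hat o=(D+1)\tr(O\hat\sigma)-\tr(O).
\end{equation}
Arrange these $N=KL$ numbers in $K$ batches of size $L$. The prediction $\hat o(N,K)$ is the median of the $K$ batch averages.

\subsection{Rigorous performance guarantees}

\begin{theorem}[Huang and Kueng; informal version]\label{thm:main}
With high probability, this procedure predicts all of $\tr(O_1\rho),\ldots,\tr(O_M\rho)$ to within $\epsilon$ once $N$ is of order $\log(2M)\max_i\tr(O_i^2)/\epsilon^2$.
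\end{theorem}

Appendix~\ref{app} contains the detailed statement and a complete proof, which uses no cited result. It also recovers the improvement in \cite{HK} for very large $M$. The information-theoretic lower bound of \cite{HK} is a separate theorem and is not treated here.

\paragraph{Proof idea:}
Let $\sigma$ be the projector onto a uniformly random stabilizer state and set $x=\tr(O\sigma)$. By Born's rule, the mean and variance of $\hat o$ are determined by the matrices $T_k=\E[x^k\sigma]$ with $k\le2$. If we rotate $\sigma$ by an angle $\theta$ about a Pauli axis, $T_k$ becomes a trigonometric polynomial of degree at most $3$ and period $\pi/2$. It is therefore constant. Its derivative vanishes for every axis, and combining these equations gives
\[
(D+k)\,T_k=\E[x^k]\,\I+k\,T_{k-1}O .
\]
The case $k=1$ shows that $\hat o$ is unbiased. The case $k=2$ shows that its variance is at most $3\tr(O^2)$.

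\section{Discussion}

\subsection{Related work}

\paragraph{Proofs through designs}
The original proof \cite{HK,HKP} is brief once the 3-design theorem and the Haar moment formulas are granted. Kueng and Gross \cite{KG} prove the design property by counting stabilizer states with a prescribed overlap. Webb \cite{Webb} and Zhu \cite{Zhu} prove it from the action of the Clifford group on pairs of Pauli operators. The recursion above replaces both the design theorem and the Haar integration.

\paragraph{Proofs through Pauli pairs}
The most elementary earlier route that we know expands $O$ in the Pauli basis. The second moment of $\hat o$ becomes a double sum, weighted by the probability that $U$ diagonalizes two given Pauli operators. See Bertoni et al.\ \cite[Theorem~7]{Bertoni} and Cho and Kim \cite{CK}, as well as the related framework of Bu et al.\ \cite{Bu}. To finish, one shows that the Clifford group is transitive on pairs of distinct, commuting, non-identity Pauli operators, which is a case of Witt's theorem. One then counts these pairs, separates the equal, commuting and anticommuting terms, and reassembles the sum. The present proof needs none of these steps.

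\paragraph{Clifford angles and third moments}
The link between quarter turns and third moments is known. Heyraud, Chomet and Tilly \cite{HCT} replace suitably symmetric random Pauli rotations by rotations through Clifford angles, preserving three moments, and apply this to matchgate shadows. Gargiulo, Herringer and Zeier \cite{GHZ} show that Clifford transvection groups, which are generated by quarter turns, are 3-designs for the corresponding Pauli Lie groups. Their theorem implies our constancy step, which we prove directly in a few lines. Our contribution is the direct passage from that step to the shadow guarantee.

\paragraph{Other borrowed ideas}
Deriving moment recursions from invariance is the Schwinger--Dyson method for matrix integrals; see \cite{CM} for related recursions on compact groups. Median of means goes back to \cite{NY,JVV}, and Gosset and Smolin \cite{GS} used median amplification for stabilizer sketches. Our proof of its tail bound is the standard one. The covering argument in Corollary~\ref{cor} is also standard in tomography; compare \cite{GKKT}.

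\subsection{Summary}

The quantum part of the proof consists of one comparison of Fourier coefficients and one sum over Pauli matrices. The only property of an individual stabilizer state that it uses is purity.

The argument also shows where it must stop. The third moment of $\hat o$ involves $T_3$ and hence the frequency $e^{4i\theta}$, which survives a quarter turn. The recursion does fail there: for one qubit and $O=Z$ it would give $T_3=Z/10$, whereas $T_3=Z/6$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app}

\subsection{Quarter turns and the first two moments}

Let $P$ range over the $D^2$ Pauli strings $\{\I,X,Y,Z\}^{\otimes n}$. Each obeys $P^2=\I$, and every $D\times D$ matrix $A$ obeys
\begin{equation}\label{eq:pauli}
\frac1D\sum_P PAP=\tr(A)\,\I,
\qquad
\frac1D\sum_P\tr(PA)\,P=A .
\end{equation}
Both identities are immediate for one qubit and extend by tensor products and linearity.

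\begin{fact}\label{fact}
For every $P$, the quarter turn $e^{i\pi P/4}$ is a Clifford unitary, up to a global phase.
\end{fact}

\begin{proof}
The case $P=\I$ is trivial. Otherwise, conjugation by Hadamard and phase gates turns each non-identity factor of $P$ into $Z$, and CNOT gates reduce the result to a single $Z$. Finally, $e^{i\pi Z/4}$ is proportional to the inverse phase gate.
\end{proof}

Let $\sigma=U^\dagger|b\rangle\langle b|U$, where the Clifford unitary $U$ and the string $b\in\{0,1\}^n$ are \emph{independent and uniform}. Conjugating $\sigma$ by a fixed Clifford unitary $V$ replaces $U$ by $UV^\dagger$, so it preserves the distribution of $\sigma$. In the experiment, the string $b$ occurs with probability $\tr(\rho\sigma)$ instead of $1/D$. Hence, for every function $h$,
\begin{equation}\label{eq:born}
\E[h(\hat\sigma)]=D\,\E[\tr(\rho\sigma)\,h(\sigma)] .
\end{equation}
Since $\sigma$ is uniform over stabilizer states, this is also the outcome distribution of the stabilizer POVM in which \cite{HK} phrases the detailed theorem.

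\begin{lemma}\label{lem:rec}
Let $O$ be Hermitian, $x=\tr(O\sigma)$ and $T_k=\E[x^k\sigma]$. Then
\begin{equation}\label{eq:rec}
(D+k)\,T_k=\E[x^k]\,\I+k\,T_{k-1}O\qquad\text{for } k=0,1,2,
\end{equation}
where terms with a factor $k$ are omitted when $k=0$.
\end{lemma}

\begin{proof}
Fix $P$ and set $\sigma_\theta=e^{i\theta P/2}\sigma e^{-i\theta P/2}$. Because $P$ has eigenvalues in $\{\pm1\}$, the entries of $\sigma_\theta$ are linear combinations of $e^{-i\theta}$, $1$ and $e^{i\theta}$. Since $k+1\le3$, there are matrices $G_m$ such that
\[
G(\theta):=\E\big[\tr(O\sigma_\theta)^k\,\sigma_\theta\big]=\sum_{m=-3}^{3}G_m e^{im\theta}.
\]
By Fact~\ref{fact}, $\sigma_{\pi/2}$ has the same distribution as $\sigma$. Thus $G(\theta+\pi/2)=G(\theta)$, that is, $i^mG_m=G_m$. This forces $G_m=0$ for $m\neq0$, so $G'(0)=0$.

The derivative of $\sigma_\theta$ at $0$ is $\frac i2[P,\sigma]$, and $\tr(O[P,\sigma])=\tr(P[\sigma,O])$. So $G'(0)=0$ reads
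\[
\E\Big[x^k\,[P,\sigma]+k\,x^{k-1}\tr\big(P[\sigma,O]\big)\,\sigma\Big]=0 .
\]
Multiply on the right by $P/D$ and sum over $P$. Using $[P,\sigma]P=P\sigma P-\sigma$ and \eqref{eq:pauli}, we obtain
\[
\E\Big[x^k\,(\I-D\sigma)+k\,x^{k-1}\,\sigma[\sigma,O]\Big]=0 .
\]
Since $\sigma$ is a rank-one projector, $\sigma[\sigma,O]=\sigma O-x\sigma$. Substituting this gives \eqref{eq:rec}.
\end{proof}

\begin{lemma}\label{lem:var}
For every state $\rho$ and every Hermitian $O$, the estimate \eqref{eq:single} satisfies
\[
\E[\hat o]=\tr(O\rho)\qquad\text{and}\qquad \mathrm{Var}[\hat o]\le3\tr(O^2).
\]
\end{lemma}

\begin{proof}
Adding $c\I$ to $O$ adds $c$ to both $\hat o$ and $\tr(O\rho)$, and passing to the traceless part does not increase $\tr(O^2)$. So assume $\tr(O)=0$. Apply \eqref{eq:rec} for $k=0,1,2$ in turn, using $\E[x^k]=\tr(OT_{k-1})$ for $k\ge1$:
\[
T_0=\frac{\I}{D},\qquad
T_1=\frac{O}{D(D+1)},\qquad
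T_2=\frac{\tr(O^2)\,\I+2O^2}{D(D+1)(D+2)} .
\]
By \eqref{eq:born}, $\E[\hat o^k]=D(D+1)^k\tr(\rho T_k)$. Therefore $\E[\hat o]=\tr(O\rho)$ and
\[
\mathrm{Var}[\hat o]\le\E[\hat o^2]=\frac{D+1}{D+2}\Big(\tr(O^2)+2\tr(\rho O^2)\Big)\le3\tr(O^2).\qedhere
\]
\end{proof}

\subsection{Median of means estimation}

For even $K$, the median may be any number between the two middle values.

\begin{lemma}\label{lem:mom}
Take $KL$ independent copies of a real random variable with mean $\mu$ and variance at most $v$. Let $\hat\mu$ be the median of the averages of $K$ disjoint batches of size $L$. For every $\epsilon>0$,
\[
\Pr\big[|\hat\mu-\mu|>\epsilon\big]\le\Big(\frac{4v}{L\epsilon^2}\Big)^{K/2}.
\]
\end{lemma}

\begin{proof}
Call a batch bad if its average misses $\mu$ by more than $\epsilon$. By Chebyshev's inequality, this has probability $p\le v/(L\epsilon^2)$. If $|\hat\mu-\mu|>\epsilon$, then some set of $\lceil K/2\rceil$ batches is entirely bad. There are at most $2^K$ such sets, and each is entirely bad with probability at most $p^{K/2}$.
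\end{proof}

\subsection{Predicting many features}

\begin{theorem}[Detailed restatement of Theorem~\ref{thm:main}]\label{thm:detail}
Let $\rho$ be an $n$-qubit state, let $O_1,\ldots,O_M$ be Hermitian matrices with $\tr(O_i^2)\le B$, and let $\epsilon>0$ and $0<\delta<1$. Suppose the positive integers $K$ and $L$ satisfy
\[
K\ge2\log(M/\delta)\qquad\text{and}\qquad L\ge33B/\epsilon^2 .
\]
Then, with probability at least $1-\delta$, a classical shadow of size $N=KL$ gives
\[
\big|\hat o_i(N,K)-\tr(O_i\rho)\big|\le\epsilon\qquad\text{for all }1\le i\le M .
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:var} and~\ref{lem:mom} and a union bound, some prediction fails with probability at most
\[
M\Big(\frac{12B}{L\epsilon^2}\Big)^{K/2}\le Me^{-K/2}\le\delta,
\]
where we used $12e<33$.
\end{proof}

The proof in \cite{HK} takes $K=2\log(2M/\delta)$ and $L=102B/\epsilon^2$, for a total of $N=204\,B\log(2M/\delta)/\epsilon^2$. These values meet both conditions, so Theorem~\ref{thm:detail} contains that guarantee. If $B\ge\epsilon^2$, the smallest admissible integers obey $K\le2\log(2M/\delta)$ and $L\le34B/\epsilon^2$. Hence, with rounding included, one can take
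\begin{equation}\label{eq:size}
N\le68\,B\log(2M/\delta)/\epsilon^2 .
\end{equation}
If $B<\epsilon^2$, no measurement is needed, because $|\tr(O_i\rho)|\le\sqrt B<\epsilon$.

For very large $M$, Huang and Kueng give two further bounds that do not depend on $M$, using different post-processing. Both follow from Theorem~\ref{thm:detail}, without their logarithmic factors.

\begin{corollary}[Very many predictions]\label{cor}
Let $B\ge\epsilon^2$. From a classical shadow of size
\[
N=\mathcal O\Big(\big(D+\log(1/\delta)\big)\min\Big\{\frac{B^2}{\epsilon^4},\frac{BD}{\epsilon^2}\Big\}\Big)
\]
one can construct a state $\tau$ such that, with probability at least $1-\delta$, every Hermitian $O$ with $\tr(O^2)\le B$ obeys $|\tr(O\tau)-\tr(O\rho)|\le\epsilon$.
\end{corollary}

\begin{proof}
Let $\mathcal C$ be a maximal $\frac14$-separated set of unit vectors in $\mathbb C^D$. Comparing volumes gives $|\mathcal C|\le9^{2D}$. Set
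\[
\eta=\max\Big\{\frac{\epsilon^2}{8B},\ \frac{\epsilon}{4\sqrt{BD}}\Big\}\le1 .
\]
Use Theorem~\ref{thm:detail} to predict $\langle u|\rho|u\rangle$ to within $\eta$ for all $u\in\mathcal C$. By \eqref{eq:size}, this takes at most $68\log(2\cdot9^{2D}/\delta)/\eta^2$ copies, which is the stated size. Let $\tau$ be any state that matches all these predictions to within $\eta$, or an arbitrary state if there is none.

With probability at least $1-\delta$, the state $\rho$ itself matches them. Then $\Delta=\tau-\rho$ obeys $|\langle u|\Delta|u\rangle|\le2\eta$ on $\mathcal C$. A unit eigenvector of $\Delta$ with eigenvalue of largest modulus lies within $\frac14$ of $\mathcal C$. Hence $\|\Delta\|_\infty\le2\eta+\frac12\|\Delta\|_\infty$, that is, $\|\Delta\|_\infty\le4\eta$. Since also $\|\Delta\|_1\le2$,
\[
\tr(\Delta^2)\le\min\{8\eta,\,16D\eta^2\}\le\epsilon^2/B .
\]
The Cauchy--Schwarz inequality now gives $|\tr(O\Delta)|\le\epsilon$.
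\end{proof}

\begin{thebibliography}{99}

\bibitem{Bertoni}
C.~Bertoni, J.~Haferkamp, M.~Hinsche, M.~Ioannou, J.~Eisert, and H.~Pashayan.
Shallow shadows: Expectation estimation using low-depth random Clifford circuits.
arXiv:2209.12924, 2022.

\bibitem{Bu}
K.~Bu, D.~E. Koh, R.~J. Garcia, and A.~Jaffe.
Classical shadows with Pauli-invariant unitary ensembles.
arXiv:2202.03272, 2022.

\bibitem{CK}
G.~Cho and D.~Kim.
Shallow randomized measurement in noisy quantum devices.
arXiv:2504.15698, 2025.

\bibitem{CM}
B.~Collins and S.~Matsumoto.
Weingarten calculus via orthogonality relations: new applications.
\emph{ALEA Lat. Am. J. Probab. Math. Stat.}, 14:631--656, 2017.

\bibitem{GHZ}
R.~Gargiulo, P.~Herringer, and R.~Zeier.
From Pauli strings to quantum dynamics: A unified characterization.
arXiv:2606.09773, 2026.

\bibitem{GS}
D.~Gosset and J.~Smolin.
A compressed classical description of quantum states.
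arXiv:1801.05721, 2018.

\bibitem{GKKT}
M.~Gu\c{t}\u{a}, J.~Kahn, R.~Kueng, and J.~A. Tropp.
Fast state tomography with optimal error bounds.
\emph{J. Phys. A}, 53:204001, 2020.

\bibitem{HCT}
V.~Heyraud, H.~Chomet, and J.~Tilly.
Unified framework for matchgate classical shadows.
arXiv:2409.03836, 2024.

\bibitem{HK}
H.-Y. Huang and R.~Kueng.
Predicting features of quantum systems from very few measurements.
arXiv:1908.08909, 2019.

\bibitem{HKP}
H.-Y. Huang, R.~Kueng, and J.~Preskill.
Predicting many properties of a quantum system from very few measurements.
\emph{Nature Physics}, 16:1050--1057, 2020.

\bibitem{JVV}
M.~R. Jerrum, L.~G. Valiant, and V.~V. Vazirani.
Random generation of combinatorial structures from a uniform distribution.
\emph{Theoret. Comput. Sci.}, 43:169--188, 1986.

\bibitem{KG}
R.~Kueng and D.~Gross.
Qubit stabilizer states are complex projective 3-designs.
arXiv:1510.02767, 2015.

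\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{Webb}
Z.~Webb.
The Clifford group forms a unitary 3-design.
\emph{Quantum Inf. Comput.}, 16:1379--1400, 2016.

\bibitem{Zhu}
H.~Zhu.
Multiqubit Clifford groups are unitary 3-designs.
\emph{Phys. Rev. A}, 96:062336, 2017.

\end{thebibliography}

\end{document}
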